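# A Short Proof that the Bit Error Rate in the AWGN Channel is Convex at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract— Loyka, Kostina and Gagnon showed that the bit error rate of the maximum likelihood detector in the AWGN channel is convex in the SNR above an explicit threshold, for every constellation and bit mapping. We prove this theorem, with the same threshold, in a few lines by conditioning on the noise. Of the original argument, only one elementary inequality for the Gaussian density is kept: pairwise error probabilities, integrals over decision regions and differentiation under the integral sign are not needed. Convexity in the noise power at small noise then follows without further differentiation.**

## I. INTRODUCTION

When an error rate is the objective of a design problem, it matters whether it is convex. If it is, local minima over a convex feasible set are global, and the standard methods of convex optimization apply [1]. Closed-form error rates are seldom available for multidimensional or coded constellations, so convexity has to be established without them.

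This was done for binary detection in [2], and for the symbol error rate (SER) of arbitrary constellations in [3]. For the bit error rate (BER) under maximum likelihood (ML) detection in additive white Gaussian noise (AWGN), convexity at high SNR is the main theorem of Loyka, Kostina and Gagnon [4]. Their proof passes through the pairwise error probabilities (PEP). It is also used in [3][5], and is the simplest earlier proof known to us. Sharper SER thresholds and extensions to other noise densities and decoders are given in [6]. Rajan and Tepedelenlioglu [7] represented the SER through a non-negative mixture of exponentials in the SNR, and formula (5) below is a representation of the same kind for the BER.

The proof in [4] sorts errors by the transmitted and detected symbols. We sort them by the value of the noise instead. All dependence on the constellation, labels and detector then goes into a single non-negative weight that does not involve the SNR, and the BER is seen to be a mixture of convex functions.

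The simplification is one of structure. The earlier proof is already short, and the one inequality we use is equivalent to its sign condition [4, eq. (24)], so we claim no new analytic mechanism. Section IV contains the complete proof. Section V deduces the small-noise result, and Section VI explains in what sense the remaining inequality is needed.

## II. SYSTEM MODEL

We use the setting of [4]. The received vector is

$$\mathbf r=\mathbf s+\boldsymbol\xi, \tag{1}$$

where $\mathbf s$ is drawn, with arbitrary fixed probabilities, from $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$, normalized so that $\frac1M\sum_i|\mathbf s_i|^2=1$. The points may be the codewords of a code, and they carry arbitrary binary labels of a common length. The noise $\boldsymbol\xi$ is independent of $\mathbf s$ and has power $P_N$ per dimension. In terms of the SNR $\gamma=1/P_N$, its density is

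$$p_\gamma(\mathbf x)=\left(\frac{\gamma}{2\pi}\right)^{n/2}e^{-\gamma|\mathbf x|^2/2}. \tag{2}$$

The ML detector outputs the point $\hat{\mathbf s}(\mathbf r)$ nearest to $\mathbf r$, with ties going to the smallest index. The BER is the expected fraction of positions in which the labels of $\mathbf s$ and $\hat{\mathbf s}(\mathbf r)$ differ. The distance from $\mathbf s_i$ to the boundary of its decision region, and its minimum over the constellation, are

$$d_{\min,i}=\tfrac12\min_{j\ne i}|\mathbf s_i-\mathbf s_j|,\qquad d_{\min}=\min_i d_{\min,i}. \tag{3}$$

By the triangle inequality, $\hat{\mathbf s}(\mathbf s_i+\mathbf x)=\mathbf s_i$ whenever $|\mathbf x|<d_{\min,i}$.

## III. KNOWN CONVEXITY PROPERTIES OF THE SER AND PEP

Two earlier results for this model are recalled for comparison. Neither is used in our proofs. The SER is $\Pr[\hat{\mathbf s}\ne\mathbf s]$, and the PEP is $P_{ij}=\Pr[\hat{\mathbf s}=\mathbf s_j\mid\mathbf s=\mathbf s_i]$ for $i\neq j$.

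**Theorem 1 (from Theorem 2 in [6]):** The SER is convex in $\gamma>0$ for $\gamma\ge(n-2)/d_{\min}^2$.

**Theorem 2 (Theorem 3(a) in [4]):** $P_{ij}$ is convex in $\gamma$ for $\gamma\ge(n+\sqrt{2n})/d_{\min,i}^2$.

The route to the BER in [4] has five steps:

- (a) expand the BER into $M(M-1)$ weighted PEPs;
- (b) write each PEP as an integral over a translated decision region;
- (c) differentiate twice under the integral sign;
- (d) factor the second derivative of the density and determine its sign on that region, which gives Theorem 2;
- (e) sum over all pairs.

Below, a single conditioning replaces (a), (b) and (e). Step (c) disappears, and (d) becomes one line with no factorization.

## IV. CONVEXITY OF THE BER AT HIGH SNR

**Theorem 3 (Theorem 4 in [4]):** For any constellation or code and any bit mapping, the BER of the ML detector in the AWGN channel is convex in $\gamma$ on the interval

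$$\gamma\ge(n+\sqrt{2n})/d_{\min}^2. \tag{4}$$

**Proof:** Let $w(\mathbf x)\in[0,1]$ be the fraction of wrong bits when the noise equals $\mathbf x$, averaged over the transmitted point. It does not depend on $\gamma$, because the nearest-point rule does not, and it vanishes for $|\mathbf x|<d_{\min}$. Hence

$$\mathrm{BER}(\gamma)=\int_{|\mathbf x|\ge d_{\min}}w(\mathbf x)\,p_\gamma(\mathbf x)\,d\mathbf x. \tag{5}$$

Fix $\mathbf x$ in this domain and regard $p=p_\gamma(\mathbf x)$ as a function of $\gamma$. On the interval (4) we have $\gamma|\mathbf x|^2-n\ge\sqrt{2n}$, so

$$\frac{p''}{p}=\big((\ln p)'\big)^2+(\ln p)''=\frac{(\gamma|\mathbf x|^2-n)^2-2n}{4\gamma^2}\ge0. \tag{6}$$

Thus (5) is a non-negative mixture of functions convex on (4), and is therefore convex there. Q.E.D.

The last step only multiplies the inequality $p_{\lambda\gamma_1+(1-\lambda)\gamma_2}\le\lambda p_{\gamma_1}+(1-\lambda)p_{\gamma_2}$ by $w$ and integrates it. The BER itself is never differentiated.

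The proof uses only that $w$ is bounded, measurable, non-negative, independent of $\gamma$ and zero on a ball. It therefore gives the following as well.

**Corollary 3.1:** In the AWGN channel, consider any measurable detector that does not depend on $\gamma$ and decides correctly whenever $|\boldsymbol\xi|<d$, where $d>0$. Assign fixed non-negative costs to wrong decisions and zero cost to correct ones. Then the expected cost is convex in $\gamma$ for $\gamma\ge(n+\sqrt{2n})/d^2$.

Theorem 2 is the special case in which $\mathbf s_i$ is always sent, only the decision $\mathbf s_j$ is charged, and $d=d_{\min,i}$.

## V. CONVEXITY OF THE BER IN NOISE POWER

For the noise power, [4] computes and factors another second derivative. The resulting threshold is that of (4) with $n+2$ in place of $n$. The perspective transform [1, Sec. 3.2.6] explains this shift and makes the second computation unnecessary.

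**Theorem 4 (Corollary 5.1 in [4]):** In the setting of Theorem 3, the BER is convex in $P_N$ on the interval

$$0<P_N\le d_{\min}^2\Big/\left(n+2+\sqrt{2(n+2)}\right). \tag{7}$$

**Proof:** Fix $|\mathbf x|\ge d_{\min}$ and put $g(\gamma)=\gamma\,p_\gamma(\mathbf x)$. Up to a constant factor, this is (2) with $n+2$ in place of $n$. By (6), $g$ is convex on the interval where $1/\gamma$ satisfies (7), so on that interval it is the supremum of its tangent lines $a+b\gamma$. Consequently, on (7), $p_{1/P_N}(\mathbf x)=P_N\,g(1/P_N)$ is the supremum of the lines $aP_N+b$, and is convex. Now apply (5). Q.E.D.

## VI. TIGHTNESS OF THE HIGH SNR CONDITION

One may ask whether (6) can be dropped too. At the generality of the weights $w$ above, its content is necessary. If $\gamma d^2<n+\sqrt{2n}$, the shell

$$\max(\gamma d^2,n)<\gamma|\mathbf x|^2<n+\sqrt{2n}$$

has positive volume, and $p''<0$ on it. With $w$ the indicator of this shell, the mixture has a negative second derivative at that $\gamma$.

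One might instead try to exploit the shape of the ML decision regions, which for the SER leads to the constant $n-2$ of Theorem 1. The next result shows that, for $n\ge5$, no such argument can lower the constant $n+\sqrt{2n}$ of Theorem 2 by as much as 3.

**Theorem 5:** Let $n\ge5$ and

$$n\le t<n-2+\sqrt{2n-4}. \tag{8}$$

There is a constellation of $2n$ points in $\mathbb R^n$ for which, under ML detection in the AWGN channel, $d^2P_{12}/d\gamma^2<0$ at $\gamma=t/d_{\min,1}^2$.

**Proof:** See Appendix.

Theorem 5 concerns the PEP and the local distance $d_{\min,1}$. We do not claim that (4), which involves the global distance $d_{\min}$, is the best threshold for the BER of the ML detector.

## VII. REFERENCES

[1] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[2] M. Azizoglu, Convexity Properties in Binary Detection Problems, *IEEE Trans. Inform. Theory*, v. 42, N. 4, pp. 1316–1321, July 1996.

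[3] S. Loyka, V. Kostina, F. Gagnon, Error Rates of the Maximum-Likelihood Detector for Arbitrary Constellations: Convex/Concave Behavior and Applications, *IEEE Trans. Inform. Theory*, v. 56, N. 4, pp. 1948–1960, Apr. 2010. arXiv:0911.3921.

[4] S. Loyka, V. Kostina, F. Gagnon, Bit Error Rate is Convex at High SNR, *Int. Zurich Seminar on Communications*, Mar. 2010. arXiv:0912.5043.

[5] S. Loyka, F. Gagnon, V. Kostina, Error Rates of Capacity-Achieving Codes Are Convex, *IEEE Int. Symp. Inform. Theory*, 2010. arXiv:1004.2683.

[6] S. Loyka, V. Kostina, F. Gagnon, On Convexity of Error Rates in Digital Communications, *IEEE Trans. Inform. Theory*, v. 59, N. 10, Oct. 2013. arXiv:1304.8102.

[7] A. Rajan, C. Tepedelenlioglu, A New Representation for the Symbol Error Rate, arXiv:1206.3189, 2012.

## VIII. APPENDIX

**Proof of Theorem 5:** Scaling a constellation only rescales the SNR axis, and $t/d_{\min,1}^2$ scales with it, so we may ignore the energy normalization. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis and let $\varepsilon>0$. Take $\mathbf s_1=\mathbf 0$, $\mathbf s_2=2\mathbf e_1$, and the $2n-2$ points $2\mathbf e_1\pm2\varepsilon\mathbf e_k$, $k=2,\dots,n$. Then $d_{\min,1}=1$ and, up to its boundary, the decision region of $\mathbf s_2$ is

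$$\Omega_2=\{\mathbf x:\ x_1\ge1,\ |x_k|\le\varepsilon\text{ for }k\ge2\}.$$

Put $q(z)=(z-n)^2-2n$. For $\gamma$ near $t$, the first two $\gamma$-derivatives of $p_\gamma(\mathbf x)$ are bounded by a constant times $(1+|\mathbf x|^4)e^{-t|\mathbf x|^2/4}$. We may therefore differentiate under the integral, and the identity in (6) gives

$$P_{12}''(t)=\frac1{4t^2}\int_{\Omega_2}q(t|\mathbf x|^2)\,p_t(\mathbf x)\,d\mathbf x. \tag{9}$$

Substitute $x_k=\varepsilon y_k$ for $k\ge2$ and let $\varepsilon\to0$. By dominated convergence, $\varepsilon^{1-n}P_{12}''(t)$ tends to a positive multiple of

$$\int_1^\infty q(tu^2)\,e^{-tu^2/2}\,du=\frac1{2\sqrt t}\int_t^\infty \frac{q(z)}{\sqrt z}\,e^{-z/2}\,dz. \tag{10}$$

Let $\alpha=n+\sqrt{2n}$. For $z\ge n$, $q(z)$ has the sign of $z-\alpha$, so $q(z)/\sqrt z\le q(z)/\sqrt\alpha$. Since $t\ge n$, the last integral in (10) is at most

$$\frac1{\sqrt\alpha}\int_t^\infty q(z)\,e^{-z/2}\,dz=\frac{2e^{-t/2}}{\sqrt\alpha}\left[(t-n+2)^2+4-2n\right], \tag{11}$$

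which is negative by (8). Hence $P_{12}''(t)<0$ for all sufficiently small $\varepsilon$. Q.E.D.
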